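# The Dense Layer as a Shield: Fixed-Delay Hybrid Training without Sparsity, and an Exact Staleness Exponent for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid training updates a recommender's embedding table asynchronously and its dense network synchronously. Its tolerance of staleness is usually attributed to the rarity of IDs, an explanation that fails as soon as one ID is frequent. We identify a second mechanism, in which the fresh dense layer corrects the stale table. Call a problem *shielded* if its mean embedding gradient is a linear image of its mean dense gradient, with squared gain at most $\rho$ and squared residual at most $\delta$. We analyze unmodified hybrid SGD with a fixed delay $\tau$.

For convex problems with gradient second moment $G^2$, one shielding map for all points, $0<\rho<1$ and $\delta\le G^2$, staleness multiplies the worst-case sample complexity of this algorithm by
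$$\Theta_\rho\big(\tau^{\frac2\pi\arcsin\rho}+\tau\delta/G^2\big)$$
over horizons $T\ge\tau^4$. Fully asynchronous SGD pays a factor $\tau$. For smooth nonconvex problems with $\rho<1$, gradient variance $\sigma^2$ and $\tau\delta\le\sigma^2$, hybrid SGD attains the synchronous rate up to a factor $O_\rho(\sqrt{\log 2\tau})$. The threshold $\rho=1$ for delay-independent step sizes is sharp.

Finally, a sum-pooled Gaussian table of dimension $d$ followed by a trainable linear layer is shielded with relative residual $O(1/d)$, with high probability, for every ID distribution and table size. This holds at initialization, and throughout training for the linearized network.

## 1 Introduction

The Persia system of Lian et al. [1] trains very large recommenders by letting the embedding table lag behind a synchronous dense network. In its experiments this hybrid mode retains nearly all the accuracy of synchronous training, while fully asynchronous training does not. Recent systems use the same design [2].

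*<u>The sparsity explanation.</u>* The nonconvex rate stated in [1] is $\sigma/\sqrt T+(1+\alpha\tau)/T$, where $\tau$ bounds the staleness and $\alpha$ is the frequency of the most common ID. As in the Hogwild! literature [3–6], staleness is cheap because concurrent samples seldom touch the same parameter.

*<u>Challenges.</u>* Real access patterns are heavily skewed [9], and a single binary field already forces $\alpha\ge1/2$. The bound is then that of fully asynchronous SGD. It also gives the dense network no active role, although that network sees the errors of the stale table and reacts to them $\tau$ steps before the table can. This raises two questions.

> *Q1. Can a synchronous dense layer protect stale embeddings that are not rare?*

> *Q2. If so, exactly how much of the cost of staleness remains?*

*<u>Contributions.</u>* We answer both questions for a fixed delay, as in a pipeline of fixed depth.

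Our **first contribution** is the shielding condition and a proof that it arises from the architecture. With a sum-pooled Gaussian table of dimension $d$, the first dense layer acts much like a cache for the $\Omega(d)$ most frequent IDs (Theorem 1). The condition persists automatically for linearized networks. For a fully trained nonlinear network, it is a hypothesis on the current table and first layer.

Our **second and main contribution** is the exact cost of staleness for hybrid SGD on uniformly shielded convex problems with $0<\rho<1$ (Theorems 2 and 3). Even with zero residual, the cost is the fractional power $\tau^{(2/\pi)\arcsin\rho}$. For example, it is $\tau^{1/3}$ at $\rho=1/2$. The lower bound applies for $T\ge\tau^4$, to every constant step size and every averaging rule. With a smaller step for the table, the cost for the linearized networks above falls to $(1+\rho+\tau/d)\operatorname{polylog}\tau$, plus a lower-order transient, whatever the value of $\alpha$ (Corollary 1).

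**Finally**, on smooth nonconvex problems, shielding with $\rho<1$ removes the restriction $\gamma\lesssim1/(L\tau)$ on the step size, at a logarithmic cost in the noise term plus a residual term. For every $\rho>1$ the restriction returns (Theorem 4).

*<u>Overview.</u>* Section 2 fixes the model. Section 3 introduces shielding, and Section 4 states the convergence results. Sections 5 and 6 discuss related work and conclude. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Formalization

Write the parameter as $w=(x,y)$, with embedding block $x$ and dense block $y$. We minimize $f(w)=\mathbb E_\xi F(w;\xi)$. A sample gives a stochastic gradient $g(w;\xi)=(g^x,g^y)$, whose mean $f'(w)=(f'_x(w),f'_y(w))$ is the gradient of $f$, or a subgradient when $f$ is convex.

Given i.i.d. samples $\xi_t$, a step size $\gamma>0$ and an integer delay $\tau\ge1$, *hybrid SGD* is
$$
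z_t=(x_{t-\tau},y_t),\qquad g_t=g(z_t;\xi_t),\qquad w_{t+1}=w_t-\gamma g_t. \tag{1}
$$
For $t<0$ we set $w_t=z_t=w_0$ and $g_t=0$. This is the recursion of [1] with constant staleness. The point $z_t$ is the model used on sample $t$, and
$$z_{t+1}-z_t=-\gamma\,(g^x_{t-\tau},\,g^y_t). \tag{2}$$

We assume $\Delta:=f(w_0)-\inf f<\infty$. Parameters and gradients carry the Euclidean (Frobenius) norm. Linear maps, including the layer $W$ in expressions $\|W\|$, carry the operator norm. Constants $c,C>0$ are absolute unless stated otherwise, and $c_\rho,C_\rho$ depend only on $\rho$.

### 2.2 Anatomy of Existing Analyses

The perturbed-iterate method [4, 7] treats $z_t-w_t$ as an error and bounds its effect. Sparsity helps because $\|f'_x\|^2\le\alpha\,\mathbb E\|g^x\|^2$ [6]. When an ID is frequent, this inequality gains only a constant.

**Our motivation.** A large embedding gradient need not be harmful if it always comes with a larger dense gradient. The progress made by the fresh block can then pay for the error in the stale block.

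## 3 Shielding by the Dense Layer

### 3.1 The Condition

**Assumption 1 (shielding).** At every point $w$ at which (1) evaluates a gradient, there is a linear map $B$ with
$$\|B\|^2\le\rho,\qquad \|f'_x(w)-Bf'_y(w)\|^2\le\delta .$$
We then call the problem *$(\rho,\delta)$-shielded*. It is *uniformly* shielded if one deterministic $B$ works at all these points.

**Remark 1.** The condition concerns mean gradients only, and the algorithm never uses $B$. Sparsity is the special case $B=0$, $\delta=\alpha\sup_w\mathbb E\|g^x\|^2$.

### 3.2 Why Are Recommenders Shielded?

Let $\phi\in\{0,1\}^N$ indicate the IDs in a sample, and let $\Sigma=\mathbb E\phi\phi^\top$. Order the frequencies $p_i=\Sigma_{ii}$ decreasingly. Suppose that the table $X\in\mathbb R^{d\times N}$ and the first dense matrix $W$ enter the network only through $WX\phi$. The remaining layers and the non-ID inputs are arbitrary.

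If $b$ is the gradient backpropagated to $WX\phi$, then $g^X=W^\top b\,\phi^\top$ and $g^W=b\,(X\phi)^\top$. Hence
$$g^X X^\top=W^\top g^W. \tag{3}$$
So the dense gradient contains a sketch of the embedding gradient, and the table itself is the sketching matrix. Call $X$ *$(s,\lambda)$-spread* if
$$\Sigma\preceq s^{-2}\,\Sigma^{1/2}X^\top X\,\Sigma^{1/2}+\lambda I .$$

**Theorem 1.** *For the architecture above:*

*(a) At any point where $X$ is $(s,\lambda)$-spread and $\mathbb E\|W^\top b\|^2\le G_e^2$, the shielding inequalities hold with $\rho=\|W\|^2/s^2$ and $\delta=\lambda G_e^2$. The map $B$ depends on the point only through $X$ and $W$.*

*(b) There is an absolute $c>0$ with the following property. Let $r=\lfloor cd\rfloor\ge1$, and let $X$ have independent $\mathcal N(0,v^2/d)$ entries. With probability at least $1-e^{-r}$, the table is $(v/\sqrt2,\lambda_r)$-spread, where*
$$\lambda_r=\frac1r\sum_{i>r}p_i .$$

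*(c) No table of dimension $d<N$ is $(s,\lambda)$-spread with $\lambda$ below the $(d+1)$-st largest eigenvalue of $\Sigma$.*

The $r$ most frequent IDs do not contribute to $\lambda_r$. If each sample has at most $k$ IDs, then $\lambda_r\le k/r$ for every distribution. With one ID per sample and $p_i\propto i^{-a}$, $a>1$, we have $\alpha=\Theta(1)$ but $\lambda_r=O(d^{-a})$. Part (c) shows that this order is optimal.

**Remark 2 (persistence).** The *linearized network* replaces the network output by its first-order expansion at $w_0$ and applies a convex loss. Its gradients satisfy (3) with the fixed matrices $X_0,W_0$. Given the moment bound in (a), it is therefore convex and uniformly shielded.

For a nonlinear network, part (a) applies as long as $X$ stays spread and $W$ stays bounded. We do not prove this for unrestricted training. Spread does persist if some embedding coordinates are frozen at their Gaussian values, with $d$ replaced by their number, because further rows of $X$ only increase $X^\top X$.

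## 4 Theoretical Analysis

### 4.1 Convex Objectives: The Exact Exponent

**Assumption 2.** The function $f$ is convex, $\mathbb E\|g(w;\xi)\|^2\le G^2$ for all $w$, and the problem is uniformly $(\rho,\beta G^2)$-shielded with $\beta\in[0,1]$.

For $0<\rho<1$, define
$$\theta=\frac2\pi\arcsin\rho,\qquad \eta=\frac{\theta(1-\theta)}2,\qquad P=\tau^\theta+\beta\tau .$$

**Theorem 2 (upper bound).** *Under Assumption 2 with $0<\rho<1$, for every $\gamma>0$ and every $w^*$ with $\|w^*-w_0\|\le D$,*
$$
\frac1T\sum_{t<T}\mathbb Ef(z_t)-f(w^*)\le\frac{D^2}{2\gamma T}+\frac C{\eta^5}\Big(\gamma G^2P+\frac{\tau\Delta}T\Big).
$$
*For $\gamma=D/(G\sqrt{PT})$, the right side is at most $C_\rho\big(GD\sqrt{P/T}+\tau\Delta/T\big)$.*

**Theorem 3 (lower bound).** *Let $0<\rho<1$, $\beta\in[0,1]$, $G,D>0$ and $T\ge\tau^4$. There is a finite-dimensional noiseless problem satisfying Assumption 2, with a minimizer within distance $D$ of $w_0$, such that*
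$$f(\bar z)-\min f\ge c_\rho\,GD\sqrt{P/T}$$
*for every $\gamma>0$ and every convex combination $\bar z$ of $z_0,\dots,z_{T-1}$.*

*If the dense block is also delayed by $\tau$, the corresponding lower bound is $cGD\sqrt{\tau/T}$, even for $\rho=\beta=0$.*

When $w^*$ is a minimizer, $\Delta\le GD$. Thus for $T\ge\tau^4$ the worst-case error of tuned hybrid SGD is
$$
\Theta_\rho\Big(\underbrace{GD/\sqrt T}_{\text{synchronous rate}}\cdot\sqrt{\tau^{\frac2\pi\arcsin\rho}+\beta\tau}\Big).
$$
The lower bound concerns recursion (1), not all algorithms. Its instances are nonsmooth, and their dimension grows with $T$.

The exponent has a geometric meaning. At each temporal frequency, the stale block adds to the fresh response a term of relative size at most $\rho$. This can rotate the response by at most $\arcsin\rho$. A fractional derivative of order $\theta$ rotates it back by $\pi\theta/2$, and its gain grows by $\tau^\theta$ across the frequencies between $1/\tau$ and $1$.

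Slowing the table lowers the effective value of $\rho$, which gives the following.

**Corollary 1.** *Let Assumption 2 hold with any $\rho\ge0$, and put $\ell=2+\log\tau$. Use step size $\gamma$ for $y$ and $\gamma/((1+\rho)\ell)$ for $x$. For a suitable $\gamma$ and all $\|w^*-w_0\|\le D$,*
$$
\frac1T\sum_{t<T}\mathbb Ef(z_t)-f(w^*)\le C\ell^3GD\sqrt{\frac{1+\rho+\beta\tau}T}+C\ell^5\frac{\tau\Delta}T .
$$
*In particular, consider a linearized network with at most $k$ IDs per sample and moment bounds $G,G_e$ satisfying $G^2\ge kG_e^2$. On the event of Theorem 1(b), the bound holds with $\rho=2\|W_0\|^2/v^2$ and $\beta=\lambda_r/k=O(1/d)$.*

For bounded $\rho$, delays up to order $d$ thus cost only a polylogarithmic factor in the leading term, for every ID distribution. For the Zipf law above, the range extends to order $d^a$. The comparison is with the worst-case synchronous guarantee for the same model.

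### 4.2 Smooth Nonconvex Objectives

**Assumption 3.** The gradient $f'$ is $L$-Lipschitz, and $\mathbb E\|g(w;\xi)-f'(w)\|^2\le\sigma^2$ for all $w$.

Here the map $B$ may vary arbitrarily from point to point.

**Theorem 4.** *(a) Under Assumptions 1 and 3 with $0\le\rho<1$, every $\gamma\le c_\rho/L$ gives*
$$
\frac1T\sum_{t<T}\mathbb E\|f'(z_t)\|^2\le C_\rho\Big(\frac\Delta{\gamma T}+L\gamma\,(\sigma^2\log2\tau+\tau\delta)\Big).
$$
*Optimizing $\gamma$ yields $O_\rho\big(L\Delta/T+\sqrt{L\Delta(\sigma^2\log2\tau+\tau\delta)/T}\big)$.*

*(b) For every $\rho>1$, there is a noiseless, uniformly $(\rho,0)$-shielded, $L$-smooth convex quadratic on $\mathbb R^2$ on which the gradients of (1) are unbounded whenever $\tau\ge C_\rho$ and $\gamma\ge C_\rho/(L\tau)$.*

The general bound for delayed SGD contains the term $L\Delta\tau/T$ [7]. When $\tau\delta\le\sigma^2$, part (a) removes that term at the price of a factor $\sqrt{\log2\tau}$ in the noise term.

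## 5 Related Work

### 5.1 Recommender Systems

The closest results are the sparsity-based analyses of Persia [1] and TurboGR [2]. Persia's statement allows variable delays, so our results complement it and do not contain it. HET [8], BagPipe [9] and FreeScale [10] handle frequent or colliding rows by explicit caching or prioritized synchronization. Shielding requires neither.

### 5.2 Optimization with Delays

Sparse asynchronous SGD was analyzed in [3–5]. Stich, Mohtashami and Jaggi [6] obtain tolerance $\tau=O(1/\alpha)$ and show that it is tight in general. The usual chain construction for delayed methods [11] supplies the $\beta\tau$ term and the fully asynchronous statement in Theorem 3.

That instantaneous feedback can stabilize weaker delayed feedback is classical for linear equations [12], and Theorem 4(b) is a discrete form of the classical converse. Our convex upper bound uses the multipliers of Zames and Falb [13], which were brought into optimization in [14] and applied to delayed momentum methods in [15]. Combining convexity with fractional derivatives follows an idea of [16]. The oscillating part of our lower bound is related to dual bounds for multipliers [17] and to cycling examples for the heavy-ball method [18]. We know of no earlier result giving the arcsine exponent for staleness.

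Identity (3) is the one behind layer-balancing laws [19]. Theorem 1(b) is a standard regularized sketching argument, based here on [20].

## 6 Conclusion

At a fixed delay, a synchronous dense layer can protect embeddings of any frequency. For uniformly shielded convex problems with $0<\rho<1$ and long horizons, we determined the remaining cost for hybrid SGD up to a constant depending on $\rho$. Three questions remain open: variable delays, persistence of shielding under unrestricted feature learning, and whether the logarithm in Theorem 4 is necessary. We have not measured $\rho$ or $\delta$ in production models.

## Appendix

Notation introduced in each part is local to that part.

### A. Proof of Theorem 1

**(a)** Spread says that $(XΣ^{1/2}u/s,\sqrt\lambda\,u)\mapsto\Sigma^{1/2}u$ is a well-defined linear contraction. Extending it by zero on the orthogonal complement gives matrices $C_1,C_2$ of norm at most one with
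$$(I-C_1X/s)\,\Sigma^{1/2}=\sqrt\lambda\,C_2 .$$
Put $Z=\mathbb E[W^\top b\,(\Sigma^{-1/2}\phi)^\top]$, using the pseudoinverse. Since $\phi$ lies in the range of $\Sigma$ almost surely, $f'_X=Z\Sigma^{1/2}$. Bessel's inequality gives $\|Z\|_F^2\le G_e^2$.

Let $B$ send a dense gradient with $W$-component $V$ to $W^\top VC_1^\top/s$. Then $\|B\|\le\|W\|/s$. By (3),
$$f'_X-Bf'_y=Z\Sigma^{1/2}(I-C_1X/s)^\top=\sqrt\lambda\,ZC_2^\top,$$
which has squared norm at most $\lambda G_e^2$.

**(b)** We use the following result of [20]. For $u\ge1$, the empirical covariance $\hat S$ of $d$ independent $\mathcal N(0,S)$ vectors satisfies
$$\|\hat S-S\|\le C\|S\|(\sqrt e_0+e_0),\qquad e_0=\frac{\operatorname{tr}S/\|S\|+u}d,$$
with probability at least $1-e^{-u}$, where $\sqrt e_0$ denotes $e_0^{1/2}$.

Let $A=\Sigma^{1/2}(\Sigma+\lambda_rI)^{-1/2}$, or the projector onto the range of $\Sigma$ if $\lambda_r=0$. The top $r$ eigenvalues of $\Sigma$ sum to at least $p_1+\dots+p_r$, so the others sum to at most $r\lambda_r$. Hence $\|A\|\le1$ and $\operatorname{tr}A^2\le2r$.

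Apply the cited result with $S=A^2$ and $u=r$. For small enough $c$, it gives $A(I-X^\top X/v^2)A\preceq I/2$. Conjugating by $(\Sigma+\lambda_rI)^{1/2}$ and rearranging yields
$$\Sigma\preceq2v^{-2}\,\Sigma^{1/2}X^\top X\Sigma^{1/2}+\lambda_rI .$$

**(c)** The span of the top $d+1$ eigenvectors of $\Sigma$ contains a unit vector annihilated by $X\Sigma^{1/2}$. Test the definition of spread on it. ∎

### B. Proofs of Theorem 2 and Corollary 1

Write $q=e^{-i\omega}$ and $K(q)=q+\dots+q^\tau$. Let $\operatorname{av}$ denote the average over $\omega\in[-\pi,\pi]$. Put $A=24/\eta^2$.

**Lemma 1.** *There is a series $M(q)=\sum_{j\ge0}n_jq^j$ with $n_0\ge n_1\ge\dots\ge0$, $n_0\le2A\tau^\theta$ and $\sum_jn_j\le2A\tau$, with the following property. The functions $a=|M|+|K|$ and $b=\operatorname{Re}M$ satisfy $b>\rho a$, and $\Lambda=ab/(b-\rho a)$ satisfies*
$$\sup\Lambda\le4A^2\tau,\qquad\operatorname{av}\Lambda\le4A^2\tau^\theta/\eta .$$

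*Proof.* Let $\kappa=1-\theta$, so that $\eta\le\min(\theta,\kappa)/2$. Define
$$
h(s)=\frac1{s^\kappa+\tau^{-\eta}s^{\kappa-\eta}}+s^{\eta-\kappa},\qquad s=1-(1-1/\tau)q,\qquad M=A\tau^\theta h(s).
$$

*Coefficients.* Positive combinations of powers with exponents in $(0,1)$ are complete Bernstein functions. Their reciprocals are Stieltjes functions [21, Theorem 7.3]. Since $h(\infty)=0$, this means that $h(s)=\int_{[0,\infty)}(s+u)^{-1}d\mu(u)$ for a positive measure $\mu$. Therefore
$$n_j=A\tau^\theta(1-1/\tau)^j\int(1+u)^{-j-1}d\mu(u)$$
is nonnegative and nonincreasing. The two size bounds follow from $h(1)\le2$ and $h(1/\tau)\le2\tau^\kappa$.

*Phase.* On the unit circle, $\operatorname{Re}s\ge1/\tau$ and $|\omega|/\pi\le|s|\le2$. Also $|K||s|\le|K||1-q|+|K|/\tau\le3$.

The functional $\mathcal D(\zeta)=\operatorname{Re}\zeta-\rho|\zeta|$ is superadditive and positively homogeneous, and $\mathcal D(1/\zeta)=\mathcal D(\zeta)/|\zeta|^2$. Because $\rho=\cos(\pi\kappa/2)$, we have $\mathcal D(s^\kappa)\ge0$. Moreover,
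$$\cos\frac{\pi(\kappa-\eta)}2-\rho\ge\eta(\kappa-\eta)\ge\eta^2,$$
so $\mathcal D(s^{\pm(\kappa-\eta)})\ge\eta^2|s|^{\pm(\kappa-\eta)}$. The denominator in $h$ equals $s^\kappa(1+(\tau s)^{-\eta})$, so its modulus lies between $|s|^\kappa$ and $2|s|^\kappa$.

Set $m=\tau^\theta|s|^{-\kappa}$ and $\varepsilon=(\tau|s|)^{-\eta}+|s|^\eta$. These facts give
$$
\mathcal D(M)\ge\tfrac14A\eta^2m\varepsilon=6m\varepsilon,\qquad|M|\le3Am,\qquad|K|\le3m(\tau|s|)^{-\theta}\le3m\min(1,\varepsilon).
$$
Thus $b-\rho a\ge3m\varepsilon$, $a\le4Am$ and $b\le3Am$, so $\Lambda\le4A^2m/\varepsilon$. Finally,
$$m/\varepsilon\le\tau(\tau|s|)^{\eta-\kappa}\le\tau,\qquad m/\varepsilon\le\tau^\theta|s|^{-\kappa-\eta},$$
and $\operatorname{av}|s|^{-\kappa-\eta}\le1/(\theta-\eta)\le1/\eta$. ∎

**Proof of Theorem 2.** Sums over $t$ run from $0$ to $T-1$. Convexity and the expansion of $\|w_{t+1}-w^*\|^2$ give
$$
\sum_t\mathbb E[f(z_t)-f(w^*)]\le\frac{D^2}{2\gamma}+\frac{\gamma G^2T}2+\mathbb ES,\qquad S=\sum_t\langle g_t,z_t-w_t\rangle. \tag{4}
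$$

To bound $S$, we add a quantity that convexity bounds from below. Let $m_j=n_j-n_{j+1}\ge0$ and
$$S'=\sum_t\sum_{j\ge1}m_j\langle g_t,z_t-z_{t-j}\rangle .$$
Both $z_t$ and $z_{t-j}$ are determined before $\xi_t$ is drawn. Hence
$$
\mathbb ES'\ge\sum_{j\ge1}m_j\sum_t\mathbb E[f(z_t)-f(z_{t-j})]\ge-\Delta\sum_{j\ge1}jm_j\ge-2A\tau\Delta. \tag{5}
$$

By (1) and (2),
$$
z_t-w_t=\gamma\Big(\sum_{j=1}^\tau g^x_{t-j},\,0\Big),\qquad\sum_{j\ge1}m_j(z_t-z_{t-j})=-\gamma\sum_{j\ge1}n_j\,(g^x_{t-j-\tau},\,g^y_{t-j}).
$$
Write $\hat g=\sum_tg_tq^t$. Parseval's identity gives, on every sample path,
$$
\begin{aligned}
\frac{S+S'}\gamma&=\operatorname{av}\Big[\operatorname{Re}\big(K-q^\tau(M-n_0)\big)\|\hat g^x\|^2-(b-n_0)\|\hat g^y\|^2\Big]\\
&\le n_0\sum_t\|g_t\|^2+\operatorname{av}\big[a\|\hat g^x\|^2-b\|\hat g^y\|^2\big].
\end{aligned}
$$

Let $e_t=g^x_t-Bg^y_t$. Since $B$ is fixed, $\|\hat g^x\|\le\sqrt\rho\,\|\hat g^y\|+\|\hat e\|$ at every frequency. Maximizing the resulting quadratic over $\|\hat g^y\|$ shows that
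$$a\|\hat g^x\|^2-b\|\hat g^y\|^2\le\Lambda\|\hat e\|^2 .$$

Split $e_t$ into its conditional mean and a martingale difference. The conditional means have squared norm at most $\beta G^2$. Since $\|e_t\|^2\le2\|g_t\|^2$, orthogonality shows that the transform of the martingale part has expected squared norm at most $2G^2T$ at each frequency. Therefore
$$
\mathbb E\operatorname{av}\big[\Lambda\|\hat e\|^2\big]\le2\beta G^2T\sup\Lambda+4G^2T\operatorname{av}\Lambda\le C\eta^{-5}G^2TP .
$$
It follows that $\mathbb E(S+S')\le C\eta^{-5}\gamma G^2TP$. Combining this with (4) and (5) proves the theorem. ∎

**Proof of Corollary 1.** Put $R=(1+\rho)\ell$ and $\tilde x=\sqrt R\,x$. In the variables $(\tilde x,y)$ the method is (1). The problem is uniformly $(1/\ell,\beta G^2/R)$-shielded, its gradient second moment is at most $G^2$, and the squared distance to the comparator is at most $RD^2$.

For the shielding parameter $1/\ell\le1/2$ we have $2/(\pi\ell)\le\theta\le1/\ell$. Hence $\tau^\theta\le e$ and $\eta\ge c/\ell$. Theorem 2 gives the bound
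$$\frac{RD^2}{2\gamma T}+C\ell^5\Big(\gamma G^2\Big(1+\frac{\beta\tau}R\Big)+\frac{\tau\Delta}T\Big),$$
and we optimize $\gamma$. The last assertion follows from Theorem 1 and Remark 2. ∎

### C. Proof of Theorem 3

Constants in this part may depend on $\rho$. We will prescribe the gradients, and then show that hybrid SGD follows the prescription on the maximum of the corresponding linear functions. The following lemma is the main step.

**Lemma 2.** *There is a finite positive measure $\mu$ on pairs $(\nu,a)\in[1,\infty)\times\{0,\rho\}$, with $\mu\{\nu>R\}\le CR^{-\theta}$ for all $R>0$, whose profile*
$$\Phi(u)=\int\big[\sin(\nu u)+a\sin(\nu(u+1))\big]d\mu=\operatorname{Im}\int(1+ae^{i\nu})e^{i\nu u}\,d\mu$$
*satisfies $\Phi(u)\le\Phi(0)=1$ for all real $u$.*

*Proof.* **Step 1: a continuous model.** For $\vartheta\in(0,1)$, let
$$V_\vartheta(v)=v^{-1-\vartheta}(1-e^{-v}),\qquad\Psi_\vartheta(u)=\int_0^\infty V_\vartheta(v)\sin(\pi\vartheta/2+vu)\,dv .$$
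We claim that
$$\Psi_\vartheta(0)-\Psi_\vartheta(u)\ge c_\vartheta\min(|u|,1). \tag{6}$$
For $\operatorname{Re}\zeta\ge0$, we have $\int_0^\infty v^{-1-\vartheta}(1-e^{-\zeta v})dv=\Gamma(1-\vartheta)\zeta^\vartheta/\vartheta$. Consequently
$$
\frac{\Psi_\vartheta(u)}{\Gamma(1-\vartheta)}=\frac1\vartheta\operatorname{Im}\big[(u+i)^\vartheta-(u+i0)^\vartheta\big]=\int_0^1\operatorname{Re}(u+iv)^{\vartheta-1}dv .
$$
On $[0,\infty)$ this has the continuous, strictly negative derivative $\operatorname{Im}(u+i)^{\vartheta-1}$, which proves (6) there.

For $u<0$, the last integrand is at most $|u+iv|^{\vartheta-1}\sin(\pi\vartheta/2)$, while at $u=0$ it equals $v^{\vartheta-1}\sin(\pi\vartheta/2)$. The difference is nonnegative for all $v$, and is at least $c_\vartheta v^{\vartheta-1}$ for $v\le|u|$. This proves (6).

**Step 2: a sharp local maximum.** Put $\psi=\pi\theta/2$ and $\nu_k=\pi/2+\psi+2\pi k$ for $k\ge0$. Since $\sin\psi=\rho$,
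$$1+\rho e^{i\nu_k}=e^{i\psi}\cos\psi .$$
For $\Omega\ge1$, give the pair $(\nu_k,\rho)$ mass $2\pi V_\theta(\nu_k/\Omega)/(\Omega\cos\psi)$. The profile is
$$\Phi_\Omega(u)=\frac{2\pi}\Omega\sum_kV_\theta(\nu_k/\Omega)\sin(\psi+\nu_ku).$$
The function $V_\theta$ is decreasing and integrable, and $\nu_k-2\pi k\ge\pi/2$. So $|\Phi_\Omega|\le4\int V_\theta=:C_1$, uniformly in $\Omega$.

The difference $\Phi_\Omega(0)-\Phi_\Omega(u)$ is a Riemann sum of mesh $2\pi/\Omega$ for $\Psi_\theta(0)-\Psi_\theta(\Omega u)$. The integrand has total variation at most $\Omega|u|\int(v|V_\theta'|+V_\theta)\,dv\le C\Omega|u|$. The error of the sum is therefore at most $C|u|$. By (6), there are $c_1>0$, $u_0\in(0,1/2]$ and $\Omega_0\ge1$ such that
$$\Phi_\Omega(0)-\Phi_\Omega(u)\ge c_1\min(\Omega|u|,1)\qquad(|u|\le u_0,\ \Omega\ge\Omega_0). \tag{7}$$

**Step 3: a margin away from zero.** Let $b(\nu)=\rho(\sin\nu)_+^2=\sum_mb_me^{im\nu}$. This function is $C^1$, nonnegative and nonzero. Hence $\sum_m|b_m|<\infty$ and
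$$\chi:=b_0-\max_{m\ne0}|b_m|>0 .$$
Fix $\varepsilon=c_1\chi/(8C_1)$, and define $\vartheta\in(0,1)$ by $\arg(2+ib_0)=\pi\vartheta/2$.

Restrict $V_\vartheta$ to a compact interval in $(0,\infty)$ and normalize it to a probability density $U$. If the interval is large enough, (6) and $L^1$ convergence give
$$\int U(v)\,[2\sin(vu)+b_0\cos(vu)]\,dv\le b_0+\varepsilon\qquad\text{for all }u. \tag{8}$$

Let $U_R(\nu)=U(\nu/R)/R$. Place density $U_R(\nu)(\sin\nu)_+$ on $a=\rho$. Place the nonnegative density $U_R(\nu)[2-(\sin\nu)_+(1+\rho\cos\nu)]$ on $a=0$. With $\hat U_R(u)=\int U_R(\nu)e^{i\nu u}d\nu$, the resulting profile is
$$
H(u)=\int U_R(\nu)\,[2\sin(\nu u)+b(\nu)\cos(\nu u)]\,d\nu=2\operatorname{Im}\hat U_R(u)+\operatorname{Re}\sum_mb_m\hat U_R(u+m).
$$
Since $U$ has bounded variation, $|\hat U_R(u)|\le\min(1,C/(R|u|))$. The following estimates therefore hold uniformly as $R\to\infty$.

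- If $|u|\le u_0$, the terms with $m\ne0$ total $o(1)$. So $H(0)=b_0+o(1)$, and (8) gives $H(u)\le b_0+\varepsilon+o(1)$.
- If $|u|\ge u_0$, at most one $m$ has $|u+m|<u_0$, and that $m$ is nonzero. All other terms total $o(1)$, so $H(u)\le b_0-\chi+o(1)$.

Fix $R$ so large that the support lies in $[1,\infty)$ and
$$H(u)-H(0)\le2\varepsilon\quad(|u|\le u_0),\qquad H(u)-H(0)\le-\chi/2\quad(|u|\ge u_0).$$
The support is compact, so $H$ has a Lipschitz constant $L_1$.

**Step 4: combination.** Fix $\Omega\ge\max(\Omega_0,L_1/(2\varepsilon))$ and let $\Phi=H+(2\varepsilon/c_1)\Phi_\Omega$. For $|u|\le u_0$, inequality (7) gives
$$\Phi(u)-\Phi(0)\le\min(L_1|u|,2\varepsilon)-2\varepsilon\min(\Omega|u|,1)\le0 .$$
For $|u|\ge u_0$, the difference is at most $-\chi/2+4\varepsilon C_1/c_1=0$. Also $\Phi(0)>0$, so we may normalize it to one. The tail bound holds because the measure of Step 3 has compact support and the masses of Step 2 are $O((k+1)^{-1-\theta})$. ∎

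**Proof of Theorem 3.** Take $w_0=0$. It suffices to treat the two terms of $P$ separately and use the instance for the larger one.

**The term $\tau^\theta$.** Given vectors $g_0,\dots,g_{T-1}$, define their *score*
$$E(s,t)=-\sum_{0\le r<t}\langle g^y_s,g^y_r\rangle-\sum_{0\le r<t-\tau}\langle g^x_s,g^x_r\rangle .$$
If these are the gradients used before time $t$, then $\langle g_s,z_t\rangle=\gamma E(s,t)$. Scores add under orthogonal direct sums. We build $g_t$ as the direct sum of three components.

Let $n=\tau^2$ and $I_t=(t-n,t]\cap\mathbb Z_{\ge0}$. For orthonormal vectors $e_i$, put
$$p_t=n^{-1/2}\sum_{i\in I_t}e_i,\qquad\Pi(s,t)=\langle p_s,p_t\rangle=|I_s\cap I_t|/n .$$
Then $0\le\Pi(s,t)\le\Pi(t,t)\le1$, and for every integer $r$,
$$\Pi(s,r)-\Pi(s,r-1)=\big(\mathbf 1_{I_s}(r)-\mathbf 1_{I_s}(r-n)\big)/n. \tag{9}$$

*Component 1: a wave.* Write $\omega=\nu/\tau$, and let $d\mu_\tau=\tau^\theta\omega\,\mathbf 1_{\nu\le\tau}\,d\mu$. The tail bound in Lemma 2 shows that $\mu_\tau$ has mass $O(1)$. In $L^2(\mu_\tau;\mathbb R^2)$, put $h_t=(\cos\omega t,\sin\omega t)$. The dense part of this component is $h_t\otimes p_t$. Its embedding part is the image of the dense part under $B$, defined here as multiplication by $\sqrt a$. The score is
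$$E_1(s,t)=-\int\Big[\sum_{r<t}\Pi(s,r)\cos\omega(r-s)+a\sum_{r<t-\tau}\Pi(s,r)\cos\omega(r-s)\Big]d\mu_\tau .$$

Let $S(r)=\sin(\omega(r-s+\frac12))/(2\sin\frac\omega2)$, so that $S(r)-S(r-1)=\cos\omega(r-s)$. The sum of $S$ over any integer interval is $O(\omega^{-2})$. Summation by parts and (9) give, for $m\in\{t,t-\tau\}$,
$$
\begin{aligned}
\sum_{r<m}\Pi(s,r)\cos\omega(r-s)&=\Pi(s,m-1)S(m-1)+O\Big(\frac1{n\omega^2}\Big)\\
&=\Pi(s,t)\frac{\sin\omega(m-s)}\omega+O\Big(1+\frac\tau{n\omega}+\frac1{n\omega^2}\Big).
\end{aligned}
$$
The error is $O(1)$, since $1/\tau\le\omega\le1$. Restoring the modes with $\nu>\tau$ in the main term costs $O(\tau^\theta\mu\{\nu>\tau\})=O(1)$. Hence, uniformly in $s,t,\tau$,
$$\big|E_1(s,t)-\tau^\theta\,\Pi(s,t)\,\Phi((s-t)/\tau)\big|\le C_0. \tag{10}$$

*Component 2: a drift.* Its dense part is $\sqrt{\tau^\theta/n}\;p_t$, and its embedding part is zero. For $r<t$,
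$$\Pi(t,r)-\Pi(s,r)\le|I_t\setminus I_s|/n=\Pi(t,t)-\Pi(s,t),$$
and $\Pi(t,r)=0$ unless $r>t-n$. Therefore
$$E_2(t,t)-E_2(s,t)\ge-\tau^\theta\big(\Pi(t,t)-\Pi(s,t)\big),\qquad E_2(t,t)\ge-\tau^\theta\,\Pi(t,t). \tag{11}$$

*Component 3: a clock.* Its dense part is $\sqrt{2C_0+1}\,(e'_{t+1}-e'_t)$ for new orthonormal vectors $e'_i$, and its embedding part is zero. For $t\ge1$, telescoping gives $E_3(t,t)=2C_0+1$ and $E_3(s,t)\le0$ for $s\ne t$.

Adding the scores, and using (10), (11) and $\Phi\le\Phi(0)=1$, we obtain
$$E(t,t)>\max\{0,E(s,t)\}\qquad(1\le t<T,\ \ 0\le s<T,\ \ s\ne t). \tag{12}$$

*The objective.* Let $g_T$ be a purely dense unit vector orthogonal to everything so far. Extend $B$ by zero outside the wave. Then $g^x_s=Bg^y_s$ and $\|g_s\|\le C_2$ for all $s\le T$, with $\|B\|^2\le\rho$.

In the drift space, let $v=ne_0+\sum_{i<T}e_i$. For each $s<T$, either $|I_s|=n$ or $0\in I_s$, so $\langle p_s,v\rangle\ge\sqrt n$. Also $\|v\|^2\le T+3n^2\le4T$. The unit vector $u=-(v/\|v\|+g_T)/\sqrt2$ therefore satisfies
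$$\langle g_s,u\rangle\le-\epsilon\quad(0\le s\le T),\qquad\epsilon=\sqrt{\tau^\theta/(8T)} .$$

Restrict each block to the finite-dimensional span of its gradient components, and project $u$ onto the resulting space. Define
$$f(w)=\frac G{C_2}\max\big\{\langle g_0,w\rangle,\dots,\langle g_T,w\rangle,\,-D\epsilon\big\}.$$
Let the oracle return the gradient of the first maximizing term. This problem satisfies Assumption 2 with zero residual, and $Du$ is a minimizer.

At $z_0=0$ the oracle returns $(G/C_2)g_0$. By (12) and induction, it returns $(G/C_2)g_t$ at $z_t$ for all $t<T$, whatever $\gamma>0$ is. Thus $\bar z$ is orthogonal to $g_T$, and $f(\bar z)\ge0$. Since $\min f=-GD\epsilon/C_2$, the gap is at least $c_\rho GD\sqrt{\tau^\theta/T}$.

**The term $\beta\tau$.** Let $J=\lfloor(T-1)/(\tau+1)\rfloor+1\le2T/\tau$, and take
$$f(x,y)=\sqrt\beta\,G\max\big\{x^{(1)},\dots,x^{(J)},\,-D/\sqrt J\big\},$$
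with the same tie rule. This problem is uniformly shielded with $B=0$ and $\delta=\beta G^2$, and it has a minimizer of norm $D$.

At a point supported on the first $j<J$ coordinates, the returned gradient is supported on the first $j+1$. By induction, $z_t$ is supported on the first $\lfloor t/(\tau+1)\rfloor$ coordinates. Coordinate $J$ of $\bar z$ is therefore zero, and the gap is at least $GD\sqrt{\beta/J}\ge GD\sqrt{\beta\tau/(2T)}$.

If both blocks are delayed, place the same function, without the factor $\sqrt\beta$, in the block $y$. Then $f'_x=0$, and the gap is at least $GD\sqrt{\tau/(2T)}$. ∎

### D. Proof of Theorem 4

**(a)** We may assume $\gamma L\le1/4$. Write $f'(z_t)=(a_t,b_t)$ and $\zeta_t=g_t-f'(z_t)$. Put
$$Q_x=\sum_{t<T}\mathbb E\|a_t\|^2,\qquad Q_y=\sum_{t<T}\mathbb E\|b_t\|^2,\qquad Q=Q_x+Q_y .$$
Each block of $z_t-z_{t-j}$ is $-\gamma$ times a sum of at most $j$ consecutive gradient blocks. Each gradient block occurs in at most $j$ of these sums. Cauchy–Schwarz for the means and orthogonality for the noise give
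$$\sum_{t<T}\mathbb E\|z_t-z_{t-j}\|^2\le2\gamma^2(j^2Q+jT\sigma^2). \tag{13}$$
The same bound with $j=\tau$ holds for $\sum_{t<T}\mathbb E\|z_t-w_t\|^2$.

*Case 1: $\gamma L\tau\le1/4$.* Apply the descent inequality along $w_t$, using
$$\langle f'(w_t),f'(z_t)\rangle\ge\tfrac12\|f'(z_t)\|^2-\tfrac12L^2\|z_t-w_t\|^2 .$$
Summing gives
$$\tfrac12\gamma Q\le\Delta+\gamma^3L^2(\tau^2Q+\tau T\sigma^2)+\tfrac12L\gamma^2(Q+T\sigma^2).$$
Hence $\gamma Q/4\le\Delta+L\gamma^2T\sigma^2$, which suffices.

*Case 2: $\gamma L\tau>1/4$.* Apply the descent inequality along $z_t$. By (2) and $|\sum_{t=\tau}^{T-1}\mathbb E\langle a_t,a_{t-\tau}\rangle|\le Q_x$,
$$
Q_y-Q_x\le\frac\Delta\gamma+|R|+\frac{L\gamma}2(Q+T\sigma^2),\qquad R=\sum_{t=\tau}^{T-1}\mathbb E\langle a_t,\zeta^x_{t-\tau}\rangle. \tag{14}
$$
The term $R$ need not vanish, because the dense block has already seen the sample whose embedding update is arriving. We bound it by averaging over dyadic time scales.

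Let $v_t=\zeta^x_{t-\tau}$ for $\tau\le t<T$, and $v_t=0$ otherwise. For $j\le\tau$, set
$$v^{(j)}_t=\frac1j\sum_{i=0}^{j-1}v_{t+i},\qquad R_j=\sum_t\mathbb E\langle a_t,v^{(j)}_t\rangle .$$
The sequence $v^{(j)}$ is supported on $\tau-j<t<T$. Orthogonality gives $\sum_t\mathbb E\|v^{(j)}_t\|^2\le T\sigma^2/j$. For $2j\le\tau$, we have $v^{(2j)}_t=\frac12(v^{(j)}_t+v^{(j)}_{t+j})$. Smoothness, Cauchy–Schwarz and (13) then yield
$$
|R_j-R_{2j}|=\frac12\Big|\sum_t\mathbb E\langle a_t-a_{t-j},v^{(j)}_t\rangle\Big|\le L\gamma\sigma\sqrt{jTQ}+L\gamma\sigma^2T .
$$

Choose a power of two $J$ with $1/(8\gamma L)<J\le1/(4\gamma L)$, so that $1\le J<\tau$. We have $R=R_1$ and $|R_J|\le\sigma\sqrt{TQ/J}$. Summing over the powers of two below $J$ gives
$$|R|\le5\sigma\sqrt{\gamma LTQ}+L\gamma\sigma^2T\log_2\tau. \tag{15}$$

Shielding gives $\|a_t\|\le\sqrt\rho\,\|b_t\|+\sqrt\delta$, and hence $\|a_t\|^2\le\frac{1+\rho}2\|b_t\|^2+C_\rho\delta$. It follows that
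$$Q_y-Q_x\ge c'_\rho Q-C'_\rho\delta T .$$
Insert this and (15) into (14). By Young's inequality, and for $\gamma L\le c_\rho$, the terms involving $Q$ on the right can be absorbed. Thus
$$Q\le C_\rho\big(\Delta/\gamma+L\gamma\sigma^2T\log2\tau+\delta T\big).$$
In this case $\delta\le4\gamma L\tau\delta$, which proves (a).

**(b)** Take
$$f(x,y)=\frac{L\,(y+\sqrt\rho\,x)^2}{2(1+\rho)},\qquad w_0=(0,1).$$
Then $f'_x=\sqrt\rho\,f'_y$. Put $\lambda=\gamma L/(1+\rho)$ and $r_t=y_t+\sqrt\rho\,x_{t-\tau}$. By (2),
$$\sum_{t\ge0}r_tq^t=\frac1{p(q)},\qquad p(q)=1-(1-\lambda)q+\lambda\rho q^{\tau+1}.$$
As $\tau\to\infty$ and $\lambda\tau\to\infty$, the function $p(e^{-u/(\tau+1)})/\lambda$ converges locally uniformly to $1+\rho e^{-u}$. The limit vanishes at $u=\log\rho+i\pi$, which has positive real part. By Hurwitz's theorem, $p$ has a zero in the open unit disk once $\tau$ and $\lambda\tau$ both exceed a constant depending on $\rho$. The series then has radius of convergence less than one, so $r_t$ and $f'(z_t)$ are unbounded. ∎
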